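# An Elementary Proof of the Strong Second Order Necessary Condition under Critical Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minchenko and Leschov proved that a critically regular local minimizer of a twice continuously differentiable nonlinear program satisfies the strong second-order necessary condition. We give a short proof of their theorem under the same hypotheses. Feasible points are found by minimizing a sum of squares. No implicit function, inverse function or rank theorem is used, and no feasible arc is constructed.

**Key words:** Nonlinear programming, Second-order necessary conditions, Constant rank, Quadratic penalty.

## 1 Introduction

First-order conditions select the stationary points of an optimization problem, and second-order conditions discard some of those that are not minimizers. When Lagrange multipliers are not unique, it is useful to know that any one of them may be used in the second-order test. Constant rank assumptions guarantee this, and the customary proofs describe the constraint set in suitable local coordinates. The argument below needs only the existence of minima, Fermat's rule, Taylor's formula and linear algebra.

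Let $f,h_1,\dots,h_p$ be twice continuously differentiable on $R^m$, and let $I=\{1,\dots,s\}$, $I_0=\{s+1,\dots,p\}$. The problem (*NLP*) is

$$f(y)\to\inf,\qquad y\in C=\{y\in R^m \mid h_i(y)\le 0,\ i\in I,\quad h_i(y)=0,\ i\in I_0\}.$$

We keep the notation of [10]. The Lagrange function is $L(y,\lambda)=f(y)+\sum_{i=1}^p\lambda_ih_i(y)$. At a point $y^0\in C$, the active inequalities, the multipliers and the critical directions are given by

$$I(y^0)=\{i\in I\mid h_i(y^0)=0\},$$

$$\Lambda(y^0)=\{\lambda\in R^p\mid \nabla_yL(y^0,\lambda)=0,\ \ \lambda_i\ge0,\ \lambda_ih_i(y^0)=0,\ i\in I\},$$

$$D_C(y^0)=\{\bar y\in R^m\mid \langle\nabla f(y^0),\bar y\rangle\le0,\ \ \langle\nabla h_i(y^0),\bar y\rangle\le0,\ i\in I(y^0),\ \ \langle\nabla h_i(y^0),\bar y\rangle=0,\ i\in I_0\}.$$

The Euclidean norm is denoted by $|\cdot|$.

## 2 Problem Formulation

**Definition 1.** Let $y^0\in C$ and $\Lambda(y^0)\ne\varnothing$. The *strong second-order necessary condition* (SSONC) at $y^0$ is the inequality

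$$\langle\bar y,\nabla^2_{yy}L(y^0,\lambda)\bar y\rangle\ge0\qquad\text{for all }\lambda\in\Lambda(y^0),\ \bar y\in D_C(y^0).$$

A local minimizer satisfies SSONC if the active gradients are linearly independent [13]. The Mangasarian–Fromovitz condition is not sufficient for this [5]. Andreani, Echagüe and Schuverdt [2] obtained SSONC under Janin's constant rank condition [7]. Minchenko and Stakhovski [12] obtained it under the relaxed constant rank condition (RCRCQ), which asks that $\{\nabla h_i(y),\ i\in I_0\cup K\}$ have constant rank near $y^0$ for every $K\subset I(y^0)$. Minchenko and Leschov [10] (see also [11]) showed that a single set $K$ suffices. Their critical regularity condition is recalled in Definition 2.

The proof in [10] passes through six lemmas. It describes the relative interior of the critical cone and builds a twice differentiable feasible arc from the theorems on functional dependence and implicit functions. Ribeiro and Sachine [14] gave a simplified, self-contained proof under the stronger assumption RCRCQ. They derive a local normal form from the inverse function theorem and then construct an arc. The recent paper [3], which treats other rank conditions, obtains arcs from the constant rank theorem. Andreani, Behling, Haeser and Silva [1] derive SSONC from an Abadie-type hypothesis, so there the required tangent directions are assumed to exist.

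Our aim is to prove the theorem of [10] without these constructions. The step that changes is the proof of Lemma 2. Its statement is a classical consequence of the rank theorem (cf. [7]), but we obtain it directly from one unconstrained minimization and two passages to the limit.

Several ideas are borrowed. The use of a quadratic penalty in place of the implicit function theorem appears in McShane's proof of the multiplier rule [9]; see also Haeser and Santos [6]. The recovery of tangent vectors from limits of normal vectors is known from [16, Chapter 6] and from the proof that cone-continuity implies the Abadie condition [4]. Our proof of Lemma 2 is a bare form of that idea, in which a rank inequality replaces the normal cones. Lemma 1 is contained in [10], and the expansion of the Lagrange function along a sequence is standard [1, 13]. No result of these works is used in proving Theorem 1.

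## 3 Problem Solution

Fix $y^0\in C$ and put

$$I_D(y^0)=\{i\in I(y^0)\mid\langle\nabla h_i(y^0),\bar y\rangle=0\ \ \forall\bar y\in D_C(y^0)\},$$

$$I_\#(y^0)=I(y^0)\setminus I_D(y^0),\qquad J=I_0\cup I_D(y^0).$$

**Definition 2** [10]. The *critical regularity condition* (CRC) at $y^0$ means that $\Lambda(y^0)\neq\varnothing$ and that the system $\{\nabla h_i(y),\ i\in J\}$ has the same rank for all $y$ near $y^0$.

**Lemma 1.** There is $e\in D_C(y^0)$ with $\langle\nabla h_i(y^0),e\rangle<0$ for all $i\in I_\#(y^0)$. Moreover, if $\lambda\in\Lambda(y^0)$, then $\lambda_i=0$ for all $i\notin J$.

*Proof.* For each $i\in I_\#(y^0)$ choose $e^i\in D_C(y^0)$ with $\langle\nabla h_i(y^0),e^i\rangle<0$. Let $e$ be the sum of these vectors, with $e=0$ if there are none. This proves the first assertion.

If $\lambda\in\Lambda(y^0)$, then $\lambda_i=0$ for the inactive inequalities, and so

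$$0=\langle\nabla_yL(y^0,\lambda),e\rangle=\langle\nabla f(y^0),e\rangle+\sum_{i\in I_\#(y^0)}\lambda_i\langle\nabla h_i(y^0),e\rangle .$$

No term on the right is positive, so all of them vanish. Hence $\lambda_i=0$ for $i\in I_\#(y^0)$ as well. □

**Lemma 2.** Let $\{\nabla h_i(y),\ i\in J\}$ have constant rank $r$ near $y^0$, and let $\langle\nabla h_i(y^0),d\rangle=0$ for all $i\in J$. Then there are $t_n\downarrow0$ and $w^n\to d$ such that $h_i(y^0+t_nw^n)=0$ for all $i\in J$ and all $n$.

*Proof.* Let $B=\{w\mid |w-d|\le|d|\}$. Take $t>0$ so small that the rank equals $r$ on $y^0+tB$. For $k=1,2,\dots$ the function

$$\Phi(w)=|w-d|^2+k\sum_{i\in J}h_i(y^0+tw)^2$$

is continuous and coercive, so it has a minimizer $w_{t,k}$ on $R^m$. From $\Phi(w_{t,k})\le\Phi(0)=|d|^2$ we get

$$w_{t,k}\in B,\qquad \sum_{i\in J}h_i(y^0+tw_{t,k})^2\le |d|^2/k. \tag{1}$$

The equation $\nabla\Phi(w_{t,k})=0$ expresses $w_{t,k}-d$ as a linear combination of the vectors $\nabla h_i(y^0+tw_{t,k})$, $i\in J$. Thus $w=w_{t,k}$ satisfies

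$$\operatorname{rank}\{\,w-d,\ \ \nabla h_i(y^0+tw),\ i\in J\,\}\le r. \tag{2}$$

Inequality (2) says that all minors of order $r+1$ vanish. It is therefore preserved under limits in $(t,w)$.

First let $k\to\infty$, and let $w_t\in B$ be a cluster point of $w_{t,k}$. Then $w_t$ satisfies (2), and (1) gives $h_i(y^0+tw_t)=0$ for $i\in J$.

Next choose $t_n\downarrow0$ so that $w^n=w_{t_n}$ converges to some $w^*\in B$. For $i\in J$,

$$\langle\nabla h_i(y^0),w^*\rangle=\lim_{n\to\infty}\frac{h_i(y^0+t_nw^n)-h_i(y^0)}{t_n}=0,$$

so $w^*-d$ is orthogonal to the vectors $\nabla h_i(y^0)$, $i\in J$. These vectors have rank $r$, and (2) holds at $(t,w)=(0,w^*)$, so $w^*-d$ also lies in their span. Hence $w^*=d$. □

**Theorem 1** (Minchenko and Leschov [10]). If $y^0$ is a local solution of (*NLP*) at which CRC holds, then SSONC holds at $y^0$.

*Proof.* Let $\bar y\in D_C(y^0)$ and $\varepsilon>0$, and put $d=\bar y+\varepsilon e$ with $e$ from Lemma 1. Then

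$$\langle\nabla h_i(y^0),d\rangle=0,\ \ i\in J,\qquad \langle\nabla h_i(y^0),d\rangle<0,\ \ i\in I_\#(y^0).$$

Lemma 2 gives points $y^n=y^0+t_nw^n$ with $t_n\downarrow0$, $w^n\to d$ and $h_i(y^n)=0$ for $i\in J$. For $i\in I_\#(y^0)$ we have $h_i(y^n)/t_n\to\langle\nabla h_i(y^0),d\rangle<0$, and the inactive inequalities persist by continuity. Thus, for large $n$, the point $y^n$ is feasible and

$$f(y^n)\ge f(y^0). \tag{3}$$

Now take any $\lambda\in\Lambda(y^0)$. By Lemma 1, $L(\cdot,\lambda)$ coincides with $f$ at $y^n$ and at $y^0$. Since $\nabla_yL(y^0,\lambda)=0$, inequality (3) and Taylor's formula give

$$0\le L(y^n,\lambda)-L(y^0,\lambda)=\tfrac12t_n^2\langle w^n,\nabla^2_{yy}L(y^0,\lambda)w^n\rangle+o(t_n^2).$$

Dividing by $t_n^2$ and letting $n\to\infty$, we obtain $\langle d,\nabla^2_{yy}L(y^0,\lambda)d\rangle\ge0$. It remains to let $\varepsilon\downarrow0$. □

**Remark.** Second derivatives enter only through Taylor's formula at $y^0$. The proof is therefore valid when $f$ and the $h_i$ are continuously differentiable and their gradients are differentiable at the single point $y^0$.

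The proof of the theorem is complete. To recover the corollaries of [10] and the alternative form of CRC given there, we use the Farkas lemma [15, §22] in the following form. Let $P$ and $Q$ be disjoint finite index sets. Suppose that $\langle a,z\rangle\le0$ whenever $\langle a_j,z\rangle\le0$ for $j\in P$ and $\langle a_j,z\rangle=0$ for $j\in Q$. Then $a=\sum_{j\in P\cup Q}\mu_ja_j$ with $\mu_j\ge0$ for $j\in P$.

**Corollary 1.** Let $y^0$ be a local solution of (*NLP*), and let $\{\nabla h_i(y),\ i\in J\}$ have constant rank near $y^0$, as is the case under RCRCQ. Then $\Lambda(y^0)\ne\varnothing$ and SSONC holds at $y^0$.

*Proof.* Inequality (3) was derived without multipliers. Dividing $f(y^n)-f(y^0)\ge0$ by $t_n$, letting $n\to\infty$ and then $\varepsilon\downarrow0$, we get $\langle\nabla f(y^0),\bar y\rangle\ge0$ for all $\bar y\in D_C(y^0)$.

Hence $\langle\nabla f(y^0),z\rangle\ge0$ for every $z$ such that $\langle\nabla h_i(y^0),z\rangle\le0$, $i\in I(y^0)$, and $\langle\nabla h_i(y^0),z\rangle=0$, $i\in I_0$, because a vector violating this would belong to $D_C(y^0)$. The Farkas lemma gives $\Lambda(y^0)\ne\varnothing$, and Theorem 1 applies. □

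**Corollary 2.** Let $y^0$ be a local solution of (*NLP*) with $\Lambda(y^0)\neq\varnothing$, and put

$$I^\oplus(y^0)=\{i\in I(y^0)\mid\lambda_i>0\text{ for some }\lambda\in\Lambda(y^0)\}.$$

If $\{\nabla h_i(y),\ i\in I_0\cup I^\oplus(y^0)\}$ has constant rank near $y^0$, in particular if this system is linearly independent at $y^0$, then SSONC holds at $y^0$.

*Proof.* By Theorem 1 it suffices to show that $I^\oplus(y^0)=I_D(y^0)$. Lemma 1 gives $I^\oplus(y^0)\subset I_D(y^0)$.

Conversely, let $j\in I_D(y^0)$. The Farkas lemma, applied to the system defining $D_C(y^0)$, gives

$$-\nabla h_j(y^0)=\mu_0\nabla f(y^0)+\sum_{i=1}^p\mu_i\nabla h_i(y^0),$$

where $\mu_0\ge0$, $\mu_i\ge0$ for $i\in I(y^0)$, and $\mu_i=0$ for $i\in I\setminus I(y^0)$. Take any $\lambda\in\Lambda(y^0)$, and let $\delta_{ij}$ be the Kronecker symbol. The vector with components $(\lambda_i+\mu_i+\delta_{ij})/(1+\mu_0)$, $i=1,\dots,p$, belongs to $\Lambda(y^0)$, and its $j$-th component is positive. Hence $j\in I^\oplus(y^0)$. □

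## 4 Conclusions

At a critically regular local minimizer, SSONC follows from two elementary lemmas and one Taylor expansion. The constant rank hypothesis is used only through inequality (2), which survives passage to the limit without any bound on the penalty multipliers. This replaces the local coordinates and smooth feasible arcs of the proofs in [10, 14].
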